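\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{A Short Convergence Proof for Adaptive Weighting Push-SUM with Statistical Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Adaptive Weighting Push-SUM protocol of Zhou, Cheng, Xu and Chen lets the nodes of a directed network choose their weights during training. Its main guarantee is that Momentum SGD converges at rate $O(1/\sqrt{NT})$ on non-convex problems, with a dimension-free term $O(N/T)$ for statistical diversity. The original proof uses a consensus theorem and ten lemmas. In this paper, we prove both the consensus theorem and the convergence theorem from one elementary lemma. The consensus error, multiplied by the Push-SUM normalizer, sums to zero and obeys a linear recursion, so it contracts in the L1 norm over the nodes. Convergence then follows from two scalar inequalities. No term of the resulting bound exceeds its original counterpart, and the network restriction on the step-size is relaxed by a factor of order $N$. One hypothesis needs care: the diameter must be measured along time-respecting paths, as the original proof implicitly does. We show that both original theorems are false if only the diameter of each aggregate graph is bounded.
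\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} decentralized optimization, $N$ nodes train one model by taking local gradient steps and exchanging parameters with their neighbors. On a directed network this exchange is biased, and the Push-SUM protocol \cite{KDG,NO} removes the bias by dividing each parameter by a scalar normalizer. When the local datasets are statistically diverse, the gradient steps keep pulling the nodes apart. A convergence proof must therefore control a feedback loop: gradients create disagreement, and disagreement changes the gradients.

Zhou, Cheng, Xu and Chen \cite{Zhou} study this loop for arbitrary column stochastic weights. Their Theorem 1 bounds the consensus distance. Their main result, Theorem 2, bounds the average squared gradient of Momentum SGD on the protocol (\texttt{MSGAP}), and includes SGD (\texttt{SGAP}) as a special case. The proof approximates matrix products by rank-one matrices and expands the Push-SUM quotient around them. It then squares a double convolution and estimates its diagonal and cross terms in two time regimes.

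In this paper, we give a proof that needs none of these steps. Our contributions are the following.
\begin{itemize}
\item We prove the consensus theorem from a linear recursion for $x_i-a_i\bar x$, where $a_i$ is the normalizer. The bound that \cite{Zhou} gives for one node turns out to hold for the sum over all nodes.
\item We prove the convergence theorem, with all its constants, from one descent inequality and one feedback inequality. The factor $N$ gained in the consensus step makes the two time regimes unnecessary.
\item We identify the connectivity hypothesis that the theorems require. Both proofs use that every node reaches every other within $\Delta B$ rounds. The assumption printed in \cite{Zhou} does not imply this, and we give a counterexample to both theorems under its literal reading. Under that reading they hold with $\Delta$ replaced by $N-1$.
\end{itemize}

\section{Related Work}
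Push-SUM is due to Kempe, Dobra and Gehrke \cite{KDG}. The quotient expansion used in \cite{Zhou} comes from Nedi\'c and Olshevsky \cite{NO}, and Assran \textit{et al.} \cite{SGP} use a consensus bound of this type for non-convex SGD. Lin and Liu \cite{LL} rewrite Push-SUM as a row stochastic iteration, but keep the expansion for the perturbed consensus bound. The closest later result we know is by Nguyen and He \cite{NH}. It treats SGD without momentum through a chain of auxiliary lemmas, and carries a factor $N^2$ on the diversity term.

The tools we use are known. Lemma 1 is Doeblin's contraction argument \cite{Seneta}, recently used in the same form for Push-Pull \cite[Lemma 4.1]{WHAY}, together with the normalizer bound observed in \cite[Lemma 2]{Zhou}. Subtracting a multiple of the normalizer goes back to the potential function of \cite{KDG}, and \cite{ADDOPT} uses a related error on static graphs. The shifted iterate for momentum, and the descent step built on it, follow \cite{GFJ,YJY} and also appear in \cite{Zhou}. Closing a loop between norms of whole sequences is the small-gain method, applied to decentralized optimization in \cite{NOS}. Our counterexample adapts the dynamic star of \cite{AKL}; see \cite{KO} for dynamic diameters. Our contribution is a combination of these tools that shortens the proof. We use none of the cited results without proof.

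\section{Preliminary}
For a matrix $A\in\mathbb{R}^{N\times d}$ with rows $A_i$ and a norm $\|\cdot\|$ on $\mathbb{R}^d$, we write
\[
|A|=\frac1N\sum_{i=1}^N\|A_i\|.
\]
The norm $\|\cdot\|$ is arbitrary in Section V-A and Euclidean elsewhere. The entrywise L1 norm is $\|A\|_1$, and the Frobenius norm is $\|A\|_F$. A bar denotes the average over the nodes, and $\one$ is the all-ones vector.

\subsection{Network Settings}
In round $t\ge1$, node $j$ can send to node $i$ when $(j,i)\in E^{(t)}$.

\begin{assumption}
Every node has a self-loop in every round. There is an integer $\tau\ge1$ such that, for all $s\ge0$ and all nodes $i,j$, some walk $j=v_0,v_1,\dots,v_\tau=i$ satisfies $(v_{k-1},v_k)\in E^{(s+k)}$ for $1\le k\le\tau$.
\end{assumption}

In \cite{Zhou}, $\tau=\Delta B$, where $B$ is a window length and $\Delta$ a diameter. Assumption 1 is the property invoked in the proofs of Lemmas 2 and 8 there. Section V-C compares it with the assumption as printed.

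\begin{definition}
The weight matrices $W^{(t)}=[w^{(t)}_{ij}]$ are column stochastic. For a fixed $\delta\in(0,1)$, they satisfy $w^{(t)}_{ij}\ge\delta$ if $(j,i)\in E^{(t)}$, and $w^{(t)}_{ij}=0$ otherwise.
\end{definition}

The weights may depend on the history of the run, as the Moreau weights of \cite{Zhou} do. We set
\[
\eta=\delta^{\tau},\qquad \lambda=(1-\eta)^{1/\tau},\qquad C=\frac4\eta,\qquad
C_t=\begin{cases}C,&t<\tau,\\ C/N,&t\ge\tau.\end{cases}
\]
For $\tau=\Delta B$, the constants $C$ and $\lambda$ are exactly those of \cite{Zhou}.

\subsection{Optimization Settings}
The network minimizes $f=\frac1N\sum_i f_i$, where $f_i(x)=\E_{\xi\sim D_i}F_i(x;\xi)$ and $f^*=\inf f>-\infty$.

\begin{assumption}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}
For all $x$ and $i$, the stochastic gradient $\nabla F_i(x;\xi)$ has mean $\nabla f_i(x)$, and
\[
\E_{\xi\sim D_i}\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad
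\frac1N\sum_{j=1}^N\|\nabla f_j(x)-\nabla f(x)\|^2\le\kappa^2 .
\]
\end{assumption}

\section{Methodology}
\subsection{The Protocol}
Let $X^{(t)}$ have the parameters $x_i^{(t)}$ as its rows, and let $\eps^{(t)}\in\mathbb{R}^{N\times d}$ be the perturbation applied in round $t$. From a fixed $X^{(0)}$ and $a^{(0)}=\one$, the protocol of \cite{Zhou} computes
\begin{equation}\label{protocol}
X^{(t)}=W^{(t)}\big(X^{(t-1)}+\eps^{(t)}\big),\qquad
a^{(t)}=W^{(t)}a^{(t-1)} .
\end{equation}
The corrected parameters are $y_i^{(t)}=x_i^{(t)}/a_i^{(t)}$.

\subsection{The Algorithms}
Let $G^{(t)}$ have rows $g_i^{(t)}=\nabla F_i(y_i^{(t)};\xi_i^{(t)})$. Given the history through round $t$, the samples $\xi_i^{(t)}\sim D_i$ are drawn independently. With step-size $\gamma>0$, momentum rate $\beta\in[0,1)$ and $M^{(0)}=0$, \texttt{MSGAP} runs \eqref{protocol} with
\begin{equation}\label{msgap}
M^{(t)}=\beta M^{(t-1)}+G^{(t-1)},\qquad \eps^{(t)}=-\gamma M^{(t)} .
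\end{equation}
The rows of $M^{(t)}$ are denoted $m_i^{(t)}$. \texttt{SGAP} is the case $\beta=0$.

\subsection{The Consensus Error}
We measure disagreement by the mean distance
\[
e^{(t)}=\frac1N\sum_{i=1}^N\big\|y_i^{(t)}-\bar x^{(t)}\big\|
\]
instead of the mean squared distance. Column stochastic matrices never expand the norm $|\cdot|$, and $Le^{(t)}$ already bounds the bias of the average gradient. Hence the same quantity serves in both halves of the proof.

\section{Theoretical Analysis}
\subsection{Consensus Performance of the Protocol}
The statements of this subsection hold for every realization of the weights and perturbations, so adaptive weights need no separate treatment.

\begin{lemma}
Under Assumption 1 and Definition 1:
\begin{itemize}
\item[(i)] $\sum_i a_i^{(t)}=N$, and $a_i^{(t)}\ge4/C_t$ for all $i$ and $t$.
\item[(ii)] If $\one^{\top}U=0$ and $P$ is a product of $k\ge0$ consecutive weight matrices, then $|PU|\le2\lambda^k|U|$.
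\end{itemize}
\end{lemma}

\begin{proof}
By Assumption 1, every entry of a product $W^{(s+\tau)}\cdots W^{(s+1)}$ is at least $\eta$.

(i) Column stochastic matrices preserve sums. For $t<\tau$, the self-loops give $a_i^{(t)}\ge\delta^t\ge\eta$. For $t\ge\tau$, we have $a_i^{(t)}\ge\eta\sum_j a_j^{(t-\tau)}=N\eta$.

(ii) If $N=1$ then $U=0$, so let $N\ge2$. Then $\eta\le1/N\le1/2$. A nonnegative matrix $Q$ with all column sums equal to $c$ satisfies $|QU|\le c|U|$, by the triangle inequality. Thus each round preserves $\one^\top U=0$ and does not increase $|U|$. For $k=\tau$, the matrix $P-\eta\one\one^\top$ is nonnegative, so
\[
|PU|=|(P-\eta\one\one^{\top})U|\le(1-N\eta)|U| .
\]
For general $k$, the factor is at most $(1-\eta)^{\lfloor k/\tau\rfloor}\le\lambda^k/(1-\eta)\le2\lambda^k$.
\end{proof}

\begin{theorem}
Under Assumption 1 and Definition 1, for all $t\ge0$,
\begin{equation}\label{consensus}
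e^{(t)}\le C_t\Big(\tfrac12\lambda^te^{(0)}+\sum_{s=1}^t\lambda^{t-s}|\eps^{(s)}|\Big).
\end{equation}
\end{theorem}

\begin{proof}
Define matrices $U^{(t)}$ and $V^{(t)}$ by their rows,
\[
U_i^{(t)}=x_i^{(t)}-a_i^{(t)}\bar x^{(t)},\qquad
V_i^{(t)}=\eps_i^{(t)}-a_i^{(t-1)}\bar\eps^{(t)} .
\]
The normalizers are positive and sum to $N$. Hence the rows of each matrix sum to zero, and $|V^{(t)}|\le|\eps^{(t)}|+\|\bar\eps^{(t)}\|\le2|\eps^{(t)}|$. Since $\bar x^{(t)}=\bar x^{(t-1)}+\bar\eps^{(t)}$, Eq.~\eqref{protocol} gives
\begin{equation}\label{linear}
U^{(t)}=W^{(t)}\big(U^{(t-1)}+V^{(t)}\big).
\end{equation}
Unroll \eqref{linear} and apply Lemma 1(ii) to each term. As $|U^{(0)}|=e^{(0)}$,
\[
|U^{(t)}|\le2\lambda^te^{(0)}+4\sum_{s=1}^t\lambda^{t-s}|\eps^{(s)}| .
\]
Finally $y_i^{(t)}-\bar x^{(t)}=U_i^{(t)}/a_i^{(t)}$, so $e^{(t)}\le\frac{C_t}{4}|U^{(t)}|$ by Lemma 1(i).
\end{proof}

\noindent\textbf{Comparison with the Original Consensus Bound}

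Take the L1 norm on $\mathbb{R}^d$, so that $N|A|=\|A\|_1$. Multiplying \eqref{consensus} by $N$ and using $e^{(0)}\le2|X^{(0)}|$ gives, for every node $i$,
\begin{equation}\label{orig1}
\big\|y_i^{(t)}-\bar x^{(t)}\big\|_1\le C_t\lambda^{t-1}\|X^{(0)}\|_1+C_t\sum_{s=1}^t\lambda^{t-s}\|\eps^{(s)}\|_1 .
\end{equation}
With $\tau=\Delta B$, this is Theorem 1 of \cite{Zhou} in both of its regimes. The derivation shows that the left side may be replaced by its sum over $i$.

\subsection{Optimization Performance of the Algorithms}
\begin{theorem}
Under Assumptions 1--3 and Definition 1, let
\[
\gamma\le\min\Big\{\frac{(1-\lambda)(1-\beta)}{6CL},\ \frac{(1-\beta)^2}{2L(1+\beta)}\Big\}.
\]
Then, for every $T\ge1$, \texttt{MSGAP} satisfies
\begin{equation}\label{main}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^{(t)})\|^2
\le{}&\frac{2(1-\beta)}{\gamma T}\big(f(\bar x^{(0)})-f^*\big)+\frac{\gamma L\sigma^2}{N(1-\beta)^2}\\
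&+\frac{9C^2L^2(e^{(0)})^2}{4T(1-\lambda^2)}
+\frac{9\gamma^2C^2L^2(\sigma^2+\kappa^2)}{(1-\lambda)^2(1-\beta)^2}.
\end{aligned}
\end{equation}
\end{theorem}

The Appendix contains the complete proof. The main theorem of \cite{Zhou} follows at once. Its parameter $\alpha$ is defined in Corollary 5 of that paper as $\max\{\lambda,\beta\}$.

\begin{corollary}[Theorem 2 of \cite{Zhou}]
Let Assumptions 1--3 and Definition 1 hold with $\tau=\Delta B$, and put $\alpha=\max\{\lambda,\beta\}$. If $\gamma\le\min\big\{\frac{(1-\alpha)^2}{12\sqrt2CNL},\frac{(1-\beta)^2}{2L(1+\beta)}\big\}$ and $T>\Delta B$, then
\begin{equation}\label{orig2}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^{(t)})\|^2
\le{}&\frac{2(1-\beta)}{\gamma T}\big(f(\bar x^{(0)})-f^*\big)+\frac{\gamma L\sigma^2}{N(1-\beta)^2}\\
&+\Big(\frac{4L^2}{T}+\frac{12C^2NL^2}{T(1-\lambda^2)}\Big)\|X^{(0)}\|_F^2\\
&+\frac{\gamma^2C^2L^2}{(1-\alpha)^4}\Big(1+\frac{N^2\Delta B}{T}\Big)(18\sigma^2+72\kappa^2).
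\end{aligned}
\end{equation}
\end{corollary}

\begin{proof}
We have $(1-\alpha)^2\le(1-\lambda)(1-\beta)$, so Theorem 2 applies. Also $(e^{(0)})^2\le\frac1N\sum_i\|x_i^{(0)}-\bar x^{(0)}\|^2\le\frac1N\|X^{(0)}\|_F^2$. Hence each of the four terms in \eqref{main} is at most the corresponding term in \eqref{orig2}.
\end{proof}

For $\gamma=\sqrt{N/T}$ and large $T$, the bound \eqref{main} is
\[
O\Big(\frac{1+\sigma^2}{\sqrt{NT}}\Big)+O\Big(\frac{N\kappa^2}{T}\Big),
\]
which is the rate stated in \cite{Zhou} for \texttt{MSGAP} and \texttt{SGAP}. As there, the hidden constants include the network constants $C$ and $\lambda$, and have no explicit dependence on $d$.

\medskip
\noindent\textbf{Comparison with the Original Convergence Bound}

Theorem 2 relaxes the network restriction on $\gamma$ by a factor of at least $2\sqrt2N$. It removes the factor $1+N^2\Delta B/T$ and the condition $T>\Delta B$. Its initialization term vanishes when all nodes start from the same point. The proof uses only $C_t\le C$, so the improved normalizer bound for $t\ge\tau$, on which the analysis of \cite{Zhou} is built, is not needed for \eqref{orig2}.

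\subsection{Role of the Connectivity Assumption}
Let $N\ge2$. The assumption printed in \cite{Zhou} is the following condition.
\begin{itemize}
\item[(S)] All self-loops are present, and the union of the graphs of any $B$ consecutive rounds (an aggregate graph) is strongly connected with diameter at most $\Delta$.
\end{itemize}

\begin{proposition}
Condition (S) implies Assumption 1 with $\tau=(N-1)B$. It implies Assumption 1 with $\tau=\Delta B$ if the aggregate graphs share a spanning subgraph of diameter at most $\Delta$.
\end{proposition}

\begin{proof}
By waiting on self-loops, a walk can cross any one edge of an aggregate graph during its window. By strong connectivity, the set reached from a given node therefore grows in each window until it contains all nodes. For the second claim, follow a shortest path of the shared subgraph, one edge per window.
\end{proof}

Thus our theorems apply to every network satisfying (S). The second case covers static networks, $B$-periodic networks and the four topologies tested in \cite{Zhou}. In general, however, the short paths may change faster than a message can follow them, and then no proof can give the constants with $\tau=\Delta B$.

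\begin{proposition}
If Assumption 1 is replaced by (S) and the constants are computed from $\tau=\Delta B$, then \eqref{orig1} and \eqref{orig2} both have counterexamples for every sufficiently large $N$.
\end{proposition}

\begin{proof}
Let $N\ge4$, $d=1$ and $X^{(0)}=0$. In round $t$, use the two-way star with self-loops whose center is the node congruent to $t$ modulo $N$. The center gives weight $1/N$ to every node. Each leaf keeps $1/2$ and sends $1/2$. Then (S) holds with $B=1$ and $\Delta=2$, and
\[
\delta=1/N,\qquad C=4N^2,\qquad 1-\lambda=1-\sqrt{1-N^{-2}}\ge\frac1{2N^2}.
\]
For $j>t\ge1$ we have $a_j^{(t)}=\frac12a_j^{(t-1)}+\frac1Na_t^{(t-1)}$. By induction, $a_j^{(t)}=(\frac12+\frac1N)^t$ whenever $0\le t<j\le N$. Hence
\[
R:=\frac{w_{NN}^{(N-1)}}{a_N^{(N-1)}}\ge\frac12\Big(\frac43\Big)^{N-1}.
\]

For \eqref{orig1}, let $\eps_N^{(N-1)}=1$ be the only nonzero perturbation. At $t=N-1$ and $i=N$, the left side is $R-1/N$, while the right side is $4N$.

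For \eqref{orig2}, let $F_i(x;\xi)=x^2/2+\xi x$ with $\xi$ a uniform random sign. Assumptions 2 and 3 hold with $L=\sigma=\kappa=1$. Take $\beta=0$, $T=N+1$ and the admissible step-size
\[
\gamma=\frac{(1-\lambda)^2}{12\sqrt2CN}\ge\frac1{272N^7}.
\]
The right side of \eqref{orig2} equals $\frac\gamma N+\frac{90}{288N^2}\big(1+\frac{2N^2}{N+1}\big)<1$. Every iterate is a linear combination of the independent signs with deterministic coefficients. The sign $\xi_N^{(N-2)}$ has coefficient $-\gamma w_{iN}^{(N-1)}$ in $x_i^{(N-1)}$. Its coefficient in
$\bar x^{(N)}=\bar x^{(N-1)}-\frac\gamma N\sum_i\big(y_i^{(N-1)}+\xi_i^{(N-1)}\big)$
is therefore
\[
\frac\gamma N\Big(\gamma\sum_{i=1}^N\frac{w_{iN}^{(N-1)}}{a_i^{(N-1)}}-1\Big)\ge\frac\gamma N(\gamma R-1),
\]
which grows exponentially in $N$. Since $\nabla f(x)=x$, the left side of \eqref{orig2} is at least the square of this coefficient divided by $N+1$. It tends to infinity.
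\end{proof}

\section{Conclusion}
We derived the consensus and convergence theorems of Adaptive Weighting Push-SUM from the L1 contraction of the zero-sum error $x_i-a_i\bar x$. The argument needs no limiting vectors, quotient expansion or squared convolutions, and it gives a smaller bound for a wider range of step-sizes. We also showed that the constants must be computed from the time a message needs to cross the network, which can exceed $\Delta B$ when the aggregate graphs change.

\appendices
\section{Proof of Theorem 2}
\subsection{Notation}
For a random sequence $v=(v^{(t)})_{t\ge0}$ of scalars or vectors, extended by zero to $t<0$, let
\[
\sn{v}=\Big(\frac1T\sum_{t=0}^{T-1}\E\|v^{(t)}\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, and delaying a sequence does not increase it. The triangle inequality then gives the following fact.

\begin{fact}
If $u^{(t)}=\sum_{k\ge0}c_kv^{(t-k)}$ with constants $c_k\ge0$, then $\sn{u}\le\big(\sum_kc_k\big)\sn{v}$.
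\end{fact}

All iterates are square integrable, by induction on $t$, because $a_i^{(t)}\ge\eta$, the $\nabla f_i$ are Lipschitz and the noise has finite variance. So all norms below are finite. Since $M^{(t)}=\sum_{k\ge1}\beta^{k-1}G^{(t-k)}$, Fact 1 gives
\begin{equation}\label{mom}
\sn{\bar m}\le\frac{\sn{\bar g}}{1-\beta},\qquad
\sn{\,|M|\,}\le\frac{\sn{\,|G|\,}}{1-\beta}.
\end{equation}
Let $h^{(t)}=\frac1N\sum_i\nabla f_i(y_i^{(t)})$, which is the conditional mean of $\bar g^{(t)}$. By Assumptions 2 and 3 and the independence of the samples,
\begin{equation}\label{bias}
\|h^{(t)}-\nabla f(\bar x^{(t)})\|\le Le^{(t)},\qquad
\sn{\bar g}^2\le\sn{h}^2+\frac{\sigma^2}{N}.
\end{equation}

\subsection{Main Proof}
\begin{proof}
\textit{Descent.} Put $\nu=\gamma/(1-\beta)$ and $z^{(t)}=\bar x^{(t)}-\nu\beta\bar m^{(t)}$. Then $z^{(0)}=\bar x^{(0)}$. From $\bar x^{(t+1)}=\bar x^{(t)}-\gamma\bar m^{(t+1)}$ and $\gamma+\nu\beta=\nu$, we get $z^{(t+1)}=z^{(t)}-\nu\bar g^{(t)}$. By smoothness,
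\begin{equation}\label{step}
\E f(z^{(t+1)})\le\E f(z^{(t)})-\nu\,\E\langle\nabla f(z^{(t)}),h^{(t)}\rangle+\frac{L\nu^2}{2}\E\|\bar g^{(t)}\|^2 .
\end{equation}
At each time $t$,
\begin{align*}
-2\langle\nabla f(z),h\rangle
&\overset{(a)}{\le}-2\langle\nabla f(\bar x),h\rangle+2L\nu\beta\|\bar m\|\|h\|\\
&\overset{(b)}{\le}-\|\nabla f(\bar x)\|^2-\|h\|^2+L^2e^2+2L\nu\beta\|\bar m\|\|h\| .
\end{align*}
(a): $\|\nabla f(z)-\nabla f(\bar x)\|\le L\nu\beta\|\bar m\|$.\\
(b): $-2\langle p,q\rangle=\|p-q\|^2-\|p\|^2-\|q\|^2$ and \eqref{bias}.

Insert this into \eqref{step}, sum over $0\le t<T$, and multiply by $2/(\nu T)$. With $D=\frac{2}{\nu T}(f(\bar x^{(0)})-f^*)$, the Cauchy--Schwarz inequality gives
\[
\sn{\nabla f(\bar x)}^2+\sn{h}^2\le D+L^2\sn{e}^2+L\nu\big(\sn{\bar g}^2+2\beta\sn{\bar m}\sn{h}\big).
\]
The last term satisfies
\[
L\nu\big(\sn{\bar g}^2+2\beta\sn{\bar m}\sn{h}\big)
\overset{(c)}{\le}\frac{\gamma L}{(1-\beta)^2}\big(\sn{\bar g}^2+\beta\sn{h}^2\big)
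\overset{(d)}{\le}\frac12\sn{h}^2+\frac{\gamma L\sigma^2}{N(1-\beta)^2}.
\]
(c): $2\sn{\bar m}\sn{h}\le(\sn{\bar g}^2+\sn{h}^2)/(1-\beta)$, by \eqref{mom}.\\
(d): Eq.~\eqref{bias} and $\gamma L(1+\beta)\le(1-\beta)^2/2$.

Therefore
\begin{equation}\label{descent}
\sn{\nabla f(\bar x)}^2+\frac12\sn{h}^2\le D+\frac{\gamma L\sigma^2}{N(1-\beta)^2}+L^2\sn{e}^2 .
\end{equation}

\textit{Feedback.} Split each stochastic gradient as
\[
g_i=\big(g_i-\nabla f_i(y_i)\big)+\big(\nabla f_i(y_i)-\nabla f_i(\bar x)\big)
+\big(\nabla f_i(\bar x)-\nabla f(\bar x)\big)+\big(\nabla f(\bar x)-h\big)+h .
\]
Take norms, average over $i$, and apply $\sn{\cdot}$. A mean is at most the root mean square, so Assumptions 2 and 3 and \eqref{bias} give
\[
\sn{\,|G|\,}\le\sigma+\kappa+2L\sn{e}+\sn{h}.
\]
Put
\[
b=\frac{CLe^{(0)}}{2\sqrt{T(1-\lambda^2)}},\qquad
\rho=\frac{\gamma CL}{(1-\lambda)(1-\beta)}\le\frac16 .
\]
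Apply $\sn{\cdot}$ to \eqref{consensus}, with $C_t\le C$ and $\eps=-\gamma M$. By Fact 1 and \eqref{mom},
\[
L\sn{e}\le b+\frac{\gamma CL}{1-\lambda}\sn{\,|M|\,}
\le b+\rho\big(\sigma+\kappa+2L\sn{e}+\sn{h}\big).
\]
Since $2\rho\le1/3$, this yields $L\sn{e}\le\frac32(b+\rho\sigma+\rho\kappa+\rho\sn{h})$. The square of a sum of four terms is at most four times the sum of their squares, and $9\rho^2\le1/4$. Hence
\begin{equation}\label{feedback}
L^2\sn{e}^2\le9b^2+9\rho^2(\sigma^2+\kappa^2)+\frac14\sn{h}^2 .
\end{equation}
Substituting \eqref{feedback} into \eqref{descent} and dropping the remaining $\frac14\sn{h}^2$ from the left side gives \eqref{main}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{KDG} D. Kempe, A. Dobra, and J. Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. FOCS}, 2003.
\bibitem{NO} A. Nedi\'c and A. Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 3, 2015.
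\bibitem{Zhou} Y. Zhou, Y. Cheng, L. Xu, and E. Chen, ``Adaptive weighting Push-SUM for decentralized optimization with statistical diversity,'' arXiv:2412.07252, 2024.
\bibitem{SGP} M. Assran, N. Loizou, N. Ballas, and M. Rabbat, ``Stochastic gradient push for distributed deep learning,'' in \emph{Proc. ICML}, 2019.
\bibitem{LL} Y. Lin and J. Liu, ``Subgradient-push is of the optimal convergence rate,'' arXiv:2203.16623, 2022.
\bibitem{NH} T. Nguyen and T. He, ``Optimizing stochastic gradient push under broadcast communications,'' arXiv:2604.15549, 2026.
\bibitem{Seneta} E. Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd ed. Springer, 1981.
\bibitem{WHAY} F. Wang, Y. He, S. Alghunaim, and K. Yuan, ``On the limits of stochastic Push-Pull over time-varying digraphs,'' arXiv:2610.32422, 2026.
\bibitem{ADDOPT} C. Xi, R. Xin, and U. A. Khan, ``ADD-OPT: Accelerated distributed directed optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 5, 2018.
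\bibitem{GFJ} E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, ``Global convergence of the heavy-ball method for convex optimization,'' in \emph{Proc. European Control Conference}, 2015.
\bibitem{YJY} H. Yu, R. Jin, and S. Yang, ``On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization,'' in \emph{Proc. ICML}, 2019.
\bibitem{NOS} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, no. 4, 2017.
\bibitem{AKL} C. Avin, M. Kouck\'y, and Z. Lotker, ``How to explore a fast-changing world,'' in \emph{Proc. ICALP}, 2008.
\bibitem{KO} F. Kuhn and R. Oshman, ``Dynamic networks: Models and algorithms,'' \emph{ACM SIGACT News}, vol. 42, no. 1, 2011.
\end{thebibliography}
\end{document}
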